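# Active Two-Sample Testing When the Informative Features Must Be Found

Claude

*Autonomous unpublished manuscript*

## Abstract

An active two-sample test sees many unlabeled features and pays to learn which sample a chosen feature belongs to. Li et al. (2024) show that labeling the features with the most extreme class probabilities drives an anytime-valid $p$-value to zero at the best typical rate, a maximized mutual information. We determine how much of this gain can become testing power when the analyst does not know where those features lie. For every distribution of the class probability bounded away from 0 and 1, and every $\lambda>0$, we give an exact single-letter formula for the best decay exponent of the $\lambda$-th moment of the $p$-value. The converse covers all query schemes and all statistics. We also prove that a procedure which always attains the best typical rate has exponent zero on every alternative.

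Suppose a fraction $\pi$ of the features, half on each side, has class probability at least $\Delta$ away from a central value. We show that the number of labels needed for small error probabilities $\alpha,\beta$ is
$$\frac{\big(\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)/\pi}\big)^2}{2\Delta^2},$$
up to a factor $1-4\Delta^2$. For weak signals, not knowing $\pi$ and $\Delta$ costs a factor of exactly two.

## 1 Introduction

Two samples come from the same distribution exactly when an observation's group label is independent of its features. In some studies the features are plentiful and each label requires an expensive measurement. The analyst must then decide which labels to buy.

Li et al. (2024) give a sequential framework for this setting. A classifier predicts each label before it is revealed, and the predictions are compared with the best constant prediction. The resulting ratio is an anytime-valid $p$-value. Their *bimodal query* labels the features with the highest and lowest predicted class probabilities. They prove that a consistent version of this query makes the $p$-value behave like $e^{-nI^*}$ after $n$ labels. Here $I^*$ is the largest mutual information (MI) between feature and label that reweighting the features can produce, and it can exceed the passive MI by any factor.

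The rate $I^*$ describes a typical run. Type II errors come from atypical runs, including those in which early labels send the analyst to the wrong features. The finite-sample power bound of Li et al. takes the classifier's accuracy as given, so it does not measure the cost of these runs. **We ask for the best power that an active test can guarantee when it has to locate the informative features itself.**

Our main contributions are the following.

- **The exact exponent.** Moments of the $p$-value are averages of the Type II error over significance levels. We find their optimal exponents when the distribution of the class probability is known and its arrangement in feature space is not (Theorem 5.1). The statistic of Li et al. suffices, with a new query scheme.
- **An incompatibility.** A procedure that attains the rate $I^*$ on all alternatives has exponent zero on each of them (Theorem 5.3). Queries that ignore the labels achieve a positive exponent.
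- **The label complexity.** We prove the formula in the abstract (Theorem 5.5). Active queries remove the factor $1/\pi$ from the cost of significance but cannot remove it from the cost of power.
- **The price of adaptation.** A test that knows only its level and budget matches this formula within a factor of two, and no smaller factor is possible (Theorem 5.7).

## 2 Related Works

The bimodal query is due to Li et al. (2022), and the statistic of Li et al. (2024) builds on Lhéritier and Cazals (2018). Active testing goes back to Chernoff (1959). Fixed-budget exponents for finitely many known hypotheses are studied by Hayashi (2009) and Nitinawarat et al. (2013). Both of our hypotheses are composite.

Recent work on anytime-valid tests with a choice of data source concerns typical growth and expected stopping time. Hsu and Shekhar (2025) use vanishing exploration to find the most informative source. Sandoval et al. (2026) match the growth rate and expected rejection time of an oracle that knows this source. Degenne and Serré (2026) determine optimal sequential rates in general models. Our results show that matching the oracle does not extend to Type II exponents. In the passive setting with finite alphabets, Ramdas (2026) obtains optimal growth together with guarantees on the Type II exponent.

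The closest techniques come from fixed-budget best-arm identification. Komiyama et al. (2022) characterize its minimax exponent as a limit of multi-stage optimization problems. Like them, we prove achievability by bounding an empirical divergence on every sample path. Our problem reduces to an optimization over one pair of scalar random variables. Degenne (2023), Wang et al. (2024) and Goldberger (2026) study limits on being optimal for all instances at once. Theorem 5.3 is related to the conflicts between regret and reliability found by Bubeck et al. (2011) and Fan and Glynn (2021).

We use three further ideas from earlier work. Locatelli et al. (2016) tie an arm's sample size to its own empirical mean. Degenne et al. (2019) learn the opposing hypothesis online. The optimization over couplings in our formula is an information-design problem in the sense of Kamenica and Gentzkow (2011).

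## 3 Problem Statement and Preliminaries

### 3.1 Notations

A feature $S\in\mathbb R^d$ has an atomless distribution $p$. Its label $Z\in\{0,1\}$ has posterior $\eta(s)=P(Z=1\mid S=s)$. Under $H_0$, the posterior equals an unknown constant $\theta$. An *alternative* is a measurable $\eta$ that is not almost everywhere constant and takes values in some compact subinterval of $(0,1)$.

We write $Y=\eta(S)$ and call its law $\mu$ the *profile* of $\eta$. The set of alternatives with profile $\mu$ is $\mathcal A(\mu)$.

Logarithms are natural. The divergence between two Bernoulli laws is $\mathrm{kl}(x,y)=\int_x^y\frac{z-x}{z(1-z)}\,dz$. It follows that
$$2(x-y)^2\le \mathrm{kl}(x,y)\le\frac{2(x-y)^2}{1-4\Delta^2},\tag{1}$$
where the upper bound requires $x,y\in[\frac12-\Delta,\frac12+\Delta]$. By the minimax formula for channel capacity, the maximized MI is
$$I^*(\eta)=\min_\theta\ \operatorname{ess\,sup}\ \mathrm{kl}(Y,\theta).$$
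For a given $\lambda>0$ we write
$$\ell_\theta(x,y)=\lambda\,\mathrm{kl}(x,\theta)+\mathrm{kl}(x,y).$$

### 3.2 The problem

As in the analysis of Li et al. (2024), unlabeled data are plentiful.

> **Active testing with unknown locations.** The analyst knows $p$ and sees an infinite i.i.d. pool from it. At step $t$ she selects an unlabeled pool member $S_t$, using the pool, private randomness and the earlier labels. She receives $Z_t\sim\mathrm{Bernoulli}(\eta(S_t))$. After $n$ labels she reports $W_n\in[0,1]$, which must satisfy $P_\theta(W_n\le\alpha)\le\alpha$ for all $\theta$ and $\alpha$.

A *procedure* specifies a query scheme and such a $p$-value for every $n$. A level-$\alpha$ test corresponds to $W_n\in\{\alpha,1\}$, and a test that stops early can be padded to $n$ labels. Our impossibility results allow the scheme to depend on $n$. Our constructions do not depend on $n$ and are anytime-valid.

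### 3.3 Evaluation metrics

- **Type II exponent.** For tests with Type II errors $\beta_n(\eta)$, let $e(\eta)=\liminf_n-\frac1n\log\beta_n(\eta)$.
- **Moment exponent.** For a procedure, let $e_\lambda(\eta)=\liminf_n-\frac1n\log\mathbb E_\eta W_n^\lambda$.

The moment averages the Type II error over levels:
$$\mathbb E_\eta W_n^\lambda=\int_0^1P_\eta(W_n>\alpha)\,\lambda\alpha^{\lambda-1}d\alpha .$$
For $\lambda=1$ it is the expected $p$-value (Sackrowitz and Samuel-Cahn, 1999).

By Markov's inequality, $\mathbb E_\eta W_n^\lambda\le e^{-nv}$ implies Type II error at most $\alpha^{-\lambda}e^{-nv}$ at every level $\alpha$. Conversely, this bound at every level implies $\mathbb E_\eta W_n^\lambda\le(1+nv)e^{-nv}$. Thus $e_\lambda$ is the best constant $v$ in the budget rule
$$n\approx\frac{\lambda\log(1/\alpha)+\log(1/\beta)}{v}.$$
At level $\alpha=e^{-rn}$, Markov's inequality gives
$$e(\eta)\ge e_\lambda(\eta)-\lambda r.\tag{2}$$

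## 4 A Weighted Query Scheme

We keep the statistic of Li et al. (2024),
$$W_n=\frac{\max_\theta\prod_{t\le n}\theta^{Z_t}(1-\theta)^{1-Z_t}}{\prod_{t\le n}Q_t(Z_t\mid S_t)},\tag{3}$$
where the classifier $Q_t$ uses only earlier labels. Values above 1 are reported as 1. Under each null, $1/W_n$ is dominated by a nonnegative supermartingale starting at 1. As they show, Ville's inequality then gives anytime validity for every query scheme.

Since $p$ is atomless, the feature space is isomorphic, up to null sets, to $[0,1]$ with Lebesgue measure. Let $\mathcal P_j$ be the partition that corresponds to the $K_j=2^{\lfloor\log_2j\rfloor}$ dyadic intervals of equal length. Let $\eta_j$ be the cellwise average of $\eta$. By martingale convergence, $\eta_j\to\eta$ in $L^1(p)$.

A *weight family* consists of functions $w_{j,\theta}:[0,1]\to[1,\infty)$, indexed by $j\ge1$ and $\theta\in(0,1)$. We require that their suprema and Lipschitz constants be at most $C\sqrt j$ for one constant $C$.

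> **Algorithm 1: Weighted query.** In round $j=1,2,\dots$:
>
> 1. Set $\theta_j=(1+\text{number of ones so far})/(2+\text{number of labels so far})$.
> 2. Visit each cell $A\in\mathcal P_j$ in turn. Start the visit with $k=m=0$ and repeat the following steps.
>    - Read forward in the pool to the next feature $S_t\in A$.
>    - Set $Q_t(1\mid S_t)=(m+1)/(k+2)$, query $Z_t$, and update (3).
>    - Add 1 to $k$ and $Z_t$ to $m$. End the visit if $k\ge j\,w_{j,\theta_j}(m/k)$.
>
> The associated test rejects as soon as $W_t\le\alpha$. It retains $H_0$ if the budget runs out first.

Each cell receives labels in proportion to the weight of the label frequency it displays. This holds on every sample path, however misleading the labels are, and it leads to the following guarantee.

**Proposition 4.1.** *Let $\lambda>0$, $v\ge0$ and $\psi_{j,\theta}(y)=\min_{x\in[0,1]}w_{j,\theta}(x)[\ell_\theta(x,y)-v]$. If*
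$$\liminf_{j\to\infty}\ \inf_\theta\ \mathbb E\,\psi_{j,\theta}(\eta_j(S))>0,\tag{4}$$
*then Algorithm 1 has $e_\lambda(\eta)\ge v$.*

The choice $w\equiv1$ ignores the labels when querying. By (1), $\min_x\ell_\theta(x,y)\ge\frac{2\lambda}{1+\lambda}(y-\theta)^2$, so this choice gives
$$e_\lambda(\eta)\ge\frac{2\lambda}{1+\lambda}\operatorname{Var}(Y)>0.\tag{5}$$

A second choice has a parameter $T\in(0,\frac12]$:
$$w_{j,\theta}(x)=\frac1{\max\{T^2-(x-\theta)^2,\ j^{-1/4}\}}.\tag{6}$$
This is a softened bimodal query. It favors cells that look extreme, and it concentrates on them fully only when they lie at least $T$ from the overall label frequency.

**Proposition 4.2.** *Let $h_T(\eta)=2\min_\theta\mathbb E\big[((Y-\theta)^2-T^2)_+\big]$. With the weights (6) and level $e^{-rn}$, where $0<r<2T^2$, every alternative satisfies*
$$e(\eta)\ge h_T(\eta)\Big(1-\frac r{2T^2}\Big).$$

Both propositions are proved in Appendix A.

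## 5 Limits of Active Sequential Two-Sample Testing

### 5.1 The optimal exponent for every profile

Define
$$V_\lambda(\mu)=\inf_{\theta\in(0,1)}\ \inf_{(X,Y):\,Y\sim\mu}\ \operatorname{ess\,sup}\Big\{\lambda\,\mathrm{kl}(X,\theta)+\mathbb E[\mathrm{kl}(X,Y)\mid X]\Big\},\tag{7}$$
where $X$ takes values in $[0,1]$ and may depend on $Y$ in any way.

**Theorem 5.1.** *For the profile $\mu$ of any alternative and every $\lambda>0$,*
$$\sup_{\text{procedures}}\ \inf_{\eta\in\mathcal A(\mu)}e_\lambda(\eta)=V_\lambda(\mu).$$
*The supremum is unchanged if it is restricted to instances of Algorithm 1. Moreover, every procedure satisfies, for every $n$,*
$$\sup_{\eta\in\mathcal A(\mu)}\mathbb E_\eta W_n^\lambda\ge(n+1)^{-2\lambda}e^{-(n+1)V_\lambda(\mu)}.$$

In (7), $Y$ is a feature's true posterior and $X$ is the posterior it appears to have in an unlucky run. The first term measures the evidence that this appearance supplies against $H_0$. The second measures how unlikely the appearance is. The analyst cannot distinguish features with the same $X$, which produces the conditional expectation. She can choose among the values of $X$, which produces the essential supremum.

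**Corollary 5.2.** *Let $G(\mu)=\min_\theta\mathbb E\,\mathrm{kl}(\theta,Y)$.*

1. *We have $V_\lambda\le\min\{\lambda I^*,G\}$, and $V_\lambda/\lambda\to I^*$ as $\lambda\to0$.*
2. *If $\mu$ is supported on two points $y_0,y_1$, then $V_\lambda=\min\{R_\lambda,G\}$, where $R_\lambda=\inf_\theta\max_i\min_x\ell_\theta(x,y_i)$. No procedure exceeds $R_\lambda$ even when $\eta$ is known.*

The rate of Li et al. is therefore the slope of $V_\lambda$ at zero. The whole curve is capped by $G$, an average under the original feature distribution. Two-valued profiles have a sharp transition: the unknown location costs nothing while $R_\lambda\le G$, and the exponent is constant beyond that point. The proofs are in Appendix B.

### 5.2 The best typical rate forces a zero exponent

Theorem 5.4 of Li et al. (2024) gives $-\frac1n\log W_n\to I^*$. Their Remark 5.3 suggests building the required query from consistent nonparametric classifiers. The next theorem applies to any procedure that attains this rate without knowing the posterior.

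**Theorem 5.3.** *Suppose a procedure satisfies $P_\xi(W_n\le e^{-cn})\to1$ for every alternative $\xi$ with at most three values and every $c<I^*(\xi)$. Then, for every alternative $\eta$ and all $\lambda,r>0$,*
$$\mathbb E_\eta W_n^\lambda=e^{-o(n)}\qquad\text{and}\qquad P_\eta(W_n>e^{-rn})=e^{-o(n)}.$$

For an anytime-valid procedure, the theorem also applies to $\min_{t\le n}W_t$, so early stopping does not avoid it. By (5), the expected $p$-value of such a procedure is exponentially larger than under $w\equiv1$, on every alternative.

Li et al. list outperforming passive sampling among the desired attributes of an active test. When power is averaged over levels, that attribute is incompatible with always attaining $I^*$. The theorem makes no claim about a single fixed $\alpha$. Its proof is in Appendix C.

### 5.3 Label complexity for given Type I and Type II errors

We now allow the test to be tuned to its level. The alternatives are described by the gap between an upper and a lower quantile of the posterior, which is the quantity the bimodal query exploits.

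**Definition 5.4.** For $\pi\in(0,1]$ and $\Delta\in(0,\frac12)$, let $\mathcal B(\pi,\Delta)$ be the set of alternatives for which some $y_0$ satisfies
$$P(Y\ge y_0+\Delta)\ge\pi/2,\qquad P(Y\le y_0-\Delta)\ge\pi/2.$$
Given $a,b>0$, call $N$ *sufficient* if some sequence of tests with $n$ labels and level $e^{-an/N}$ has $e(\eta)\ge b/N$ throughout $\mathcal B(\pi,\Delta)$. Let $N^*$ be the infimum of the sufficient values.

In words, $Nu$ labels give $\alpha=e^{-au}$ and $\beta\le e^{-bu+o(u)}$ as $u\to\infty$.

**Theorem 5.5.** *Let*
$$N_0(a,b;\pi,\Delta)=\frac{\big(\sqrt a+\sqrt{b/\pi}\big)^2}{2\Delta^2}.$$
*Then $(1-4\Delta^2)N_0\le N^*\le N_0$. The upper bound is achieved by Algorithm 1 with the weights (6).*

Appendix D proves the theorem and the following two comparisons.

- Random labeling needs at least $1-4\Delta^2$ times $(\sqrt{a/\pi}+\sqrt{b/\pi})^2/(2\Delta^2)$. The latter number suffices with $w\equiv1$.
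- If the two tail sets are revealed to the analyst, $(\sqrt a+\sqrt b)^2/(2\Delta^2)$ suffices.

The class contains alternatives on which the MI gain is $1/\pi$. Yet no active test improves on the guarantee of $w\equiv1$ by more than a factor $(1+\sqrt{a/b})^2/(1-4\Delta^2)$. For $\alpha=\beta$ and weak signals this factor is about four, however small $\pi$ is.

### 5.4 The price of not knowing the class

**Definition 5.6.** Fix $r>0$. A sequence of tests with $n$ labels and level $e^{-rn}$ is *$\kappa$-competitive* if $e(\eta)\ge b$ throughout $\mathcal B(\pi,\Delta)$ whenever $\kappa N_0(r,b;\pi,\Delta)\le1$.

Such a test does with $n$ labels, for all classes at once, what Theorem 5.5 guarantees with $n/\kappa$ labels for a known class.

**Theorem 5.7.** *For every $r\in(0,\frac14]$, Algorithm 1 with the weights (6) and $T=\sqrt r$ is 2-competitive. For every $\kappa<2$ and all sufficiently small $r$, no sequence of tests is $\kappa$-competitive, even if only $\Delta\le r^{1/4}$ is considered.*

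Thus the choice $T^2=\log(1/\alpha)/n$, which uses only the level and the budget, has the best possible ratio for weak signals. The proof is in Appendix E.

## 6 Conclusion

The statistic of Li et al. (2024) reaches the optimal moment exponent for every profile, provided that the query keeps returning to features that look uninformative. A procedure that always attains the maximized MI loses the exponent entirely.

Our achievability results are asymptotic for each fixed alternative and use an unlimited pool. For tests tuned to one level, Theorem 5.5 leaves a factor $1-4\Delta^2$. For a general profile, Theorem 5.1 and (2) bound the optimal Type II exponent below by $\sup_\lambda(V_\lambda-\lambda r)$. We have not determined when such tuning can improve on this value.

## A Proofs of Propositions 4.1 and 4.2

### A.1 Proof of Proposition 4.1

Run the scheme for $n$ steps without stopping at rejection. It suffices to bound the untruncated statistic (3). All error terms below are uniform over sample paths. For $y\in(0,1)$, write $y[1]=y$ and $y[0]=1-y$.

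**Lengths of visits.** Consider a completed visit in round $j$, with $k$ labels and label frequency $x$. Write $w=w_{j,\theta_j}$. The stopping rule gives $k\ge jw(x)\ge j$. The last label changed the frequency by at most $1/k$, and the rule was not met before that label. Hence
$$jw(x)\le k\le jw(x)+1+C\sqrt j,\tag{8}$$
the case $k=1$ being immediate.

If $J$ rounds are complete, then $n\ge\sum_{j\le J}jK_j\ge J^3/6$. So the number $M$ of visits begun is $O(n^{2/3})$, and the largest round length $L$ is $O(n^{5/6})$.

**Coding bounds.** On $k$ labels with frequency $x$, the predictions $Q_t$ multiply to $1/\big((k+1)\binom{k}{kx}\big)$. Since $\binom{k}{kx}x^{kx}(1-x)^{k-kx}\le1$, every $y\in(0,1)$ satisfies
$$\sum_{t\text{ in the visit}}\log\frac{Q_t(Z_t\mid S_t)}{y[Z_t]}\ge k\,\mathrm{kl}(x,y)-\log(n+1).\tag{9}$$
This also holds for an unfinished visit.

Let $N_z(t)$ count the labels equal to $z$ up to time $t$, and let $\hat\theta_t[z]=(1+N_z(t-1))/(t+1)$. By the same calculation, the numerator of (3) is at most $(n+1)\prod_t\hat\theta_t[Z_t]$.

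Suppose round $j$ occupies the times $t_{j-1}<t\le t_j$, with the last round cut at $n$. At these times,
$$\frac{\hat\theta_t[z]}{\theta_j[z]}\le\frac{1+N_z(t_j)}{1+N_z(t_{j-1})}.$$
For each $z$, the logarithms of the right side are nonnegative and sum over $j$ to at most $\log(n+1)$. Replacing each $\hat\theta_t$ by its round's $\theta_j$ therefore lowers the log-product by at most $2L\log(n+1)$. Combining this with (9) for $y=\theta_j$ gives
$$\log\frac1{W_n}\ge\sum_{\text{visits}}k\,\mathrm{kl}(x,\theta_j)-(M+2L+1)\log(n+1).\tag{10}$$

Let $y_A$ be the average of $\eta$ on a cell $A$, and let $A_t$ be the cell visited at time $t$. Given the earlier labels, $Z_t$ is Bernoulli$(y_{A_t})$. Hence
$$H_n=\prod_{t\le n}\frac{Q_t(Z_t\mid S_t)}{y_{A_t}[Z_t]}$$
has $\mathbb E_\eta H_n=1$. Applying (9) with $y=y_A$ and adding $\lambda$ times (10), we obtain
$$\log\big(H_nW_n^{-\lambda}\big)\ge\sum_{\text{visits}}k\,\ell_{\theta_j}(x,y_A)-o(n).\tag{11}$$

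**The contribution of a round.** By (8), and since $\ell$ and $v$ are nonnegative, a completed visit satisfies
$$k[\ell_{\theta_j}(x,y_A)-v]\ge j\,\psi_{j,\theta_j}(y_A)-v(1+C\sqrt j).$$
The cells have equal mass. The sum over a complete round is therefore at least
$$K_j\Big[j\inf_\theta\mathbb E\,\psi_{j,\theta}(\eta_j(S))-v(1+C\sqrt j)\Big].$$
By (4), this is nonnegative for all $j$ beyond a deterministic $j_0$. The earlier rounds and the unfinished round contain $O(1)+L=o(n)$ labels and contribute nonnegative terms to (11).

The sum in (11) is thus at least $nv-o(n)$. Hence $W_n^\lambda\le H_ne^{-nv+o(n)}$, and taking expectations completes the proof. ∎

### A.2 Proof of Proposition 4.2

Fix $\lambda>0$. Put $v=2\lambda T^2$, $u=x-\theta$, $z=y-\theta$, $\varepsilon_j=j^{-1/4}$ and $g(z)=(z^2-T^2)_+$. We claim that, uniformly in $x,y,\theta$ as $j\to\infty$,
$$w_{j,\theta}(x)[\ell_\theta(x,y)-v]\ge-2\lambda+\frac{2g(z)}{T^2}-o(1).\tag{12}$$

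By (1), the left side is at least
$$\frac{2F}{\max\{T^2-u^2,\varepsilon_j\}},\qquad F=(z-u)^2-\lambda(T^2-u^2).$$
This is always at least $-2\lambda$. Fix $\rho>0$ and consider three cases.

- If $|z|\le T+\rho$, then (12) holds with error at most $2\rho(2T+\rho)/T^2$.
- If $|z|>T+\rho$ and $T^2-u^2\ge\varepsilon_j$, it holds with no error, because
$$(z-u)^2-\frac{(z^2-T^2)(T^2-u^2)}{T^2}=\Big(T-\frac{zu}T\Big)^2\ge0.$$
- Suppose $|z|>T+\rho$ and $T^2-u^2<\varepsilon_j$. If $|u|\le T+\rho/2$, then $F\ge\rho^2/4-\lambda\varepsilon_j$. Otherwise $F\ge\lambda T\rho$. So $2F/\varepsilon_j\to\infty$ uniformly, while $g(z)\le1$.

Letting $j\to\infty$ and then $\rho\to0$ proves (12).

The function $g$ is Lipschitz on $[-1,1]$, and $\eta_j\to\eta$ in $L^1$. So the left side of (4) is at least $-2\lambda+h_T(\eta)/T^2$. For every $\lambda<h_T(\eta)/(2T^2)$, Proposition 4.1 and (2) give $e(\eta)\ge\lambda(2T^2-r)$. Letting $\lambda$ increase to this bound proves the result. If $h_T(\eta)=0$, there is nothing to prove. ∎

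## B Proof of Theorem 5.1 and Its Preliminaries

### B.1 Two preliminary lemmas

Fix a query scheme with $n$ labels. Let $\tilde P$ be a law under which the pool and the private randomness are unchanged, while $Z_t$ is conditionally Bernoulli$(x_t)$. The number $x_t$ may depend on $S_t$ and the past. The chain rule for relative entropy gives
$$D(\tilde P\|P_\eta)=\tilde{\mathbb E}\sum_{t\le n}\mathrm{kl}(x_t,\eta(S_t)).\tag{13}$$

**Lemma B.1.** *Let $\theta\in(0,1)$ and let $\eta$ be an alternative.*

*(a) $\tilde{\mathbb E}\log(1/W_n)\le(1+\frac1n)\big[D(\tilde P\|P_\theta)+\log(n+1)\big]$.*

*(b) $-\log\mathbb E_\eta W_n^\lambda\le\lambda\,\tilde{\mathbb E}\log(1/W_n)+D(\tilde P\|P_\eta)$.*

*(c) Consider tests of level $e^{-rn}$. Suppose that, for some $r'<r$, we have $\sum_t\mathrm{kl}(x_t,\theta)\le r'n$ with $\tilde P$-probability tending to one. Then $\tilde P(\text{reject})\to0$, and*
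$$\log(1/\beta_n(\eta))\le(1+o(1))\big[D(\tilde P\|P_\eta)+\log2\big],$$
*where the $o(1)$ does not depend on $\eta$.*

*Proof.* We use the Donsker–Varadhan inequality $\tilde{\mathbb E}f\le D(\tilde P\|P)+\log\mathbb E_Pe^f$.

For (a), take $P=P_\theta$ and $f=\frac n{n+1}\log(1/W_n)$. Validity of $W_n$ gives $\mathbb E_\theta e^f\le\int_0^1u^{-n/(n+1)}du=n+1$.

For (b), take $P=P_\eta$ and $f=\lambda\log W_n$.

For (c), the difference between $\log(d\tilde P/dP_\theta)$ and $\sum_t\mathrm{kl}(x_t,\theta)$ is a sum of $n$ martingale differences with bounded variances. Fix $r''\in(r',r)$. By Chebyshev's inequality, $d\tilde P/dP_\theta\le e^{r''n}$ with $\tilde P$-probability tending to one. Hence $\tilde P(\text{reject})\le e^{(r''-r)n}+o(1)$. Finally, data processing gives
$$D(\tilde P\|P_\eta)\ge\tilde P(\text{retain})\log(1/\beta_n(\eta))-\log2.\qquad∎$$

**Lemma B.2.** *Let $(X,Y)$ be as in (7). There are a function $\xi$ and a jointly measurable family $\eta_\omega\in\mathcal A(\mu)$, $\omega\in[0,1)$, with the following properties. The variable $\xi(S)$ has the law of $X$. For each fixed $s$ and uniform $\omega$, the variable $\eta_\omega(s)$ has the conditional law of $Y$ given $X=\xi(s)$.*

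*Proof.* Since $p$ is atomless, there are maps $U,U'$ into $[0,1)$ that are independent and uniform under $p$. Let $q$ be the quantile function of $X$, and let $q_x$ be that of $Y$ given $X=x$. Set
$$\xi(s)=q(U(s)),\qquad\eta_\omega(s)=q_{\xi(s)}\big((U'(s)+\omega)\bmod1\big).$$
For fixed $\omega$, the shifted variable is uniform and independent of $U$, so $\eta_\omega$ has profile $\mu$. For fixed $s$, it is uniform as a function of $\omega$. ∎

### B.2 Proof of Theorem 5.1

**Converse.** Let $v>V_\lambda(\mu)$. Choose $\theta$ and $(X,Y)$ with $\mathbb E[\ell_\theta(X,Y)\mid X]\le v$ almost surely, and apply Lemma B.2. Almost surely, every member $s$ of the countable pool satisfies
$$\int_0^1\ell_\theta(\xi(s),\eta_\omega(s))\,d\omega\le v.$$
Take $x_t=\xi(S_t)$. The law $\tilde P$ does not depend on $\omega$. Lemma B.1(a,b), equation (13) and Fubini's theorem give
$$\int_0^1-\log\mathbb E_{\eta_\omega}W_n^\lambda\,d\omega\le(n+1)v+2\lambda\log(n+1).$$
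Letting $v\downarrow V_\lambda$ proves the finite-sample bound. The integrand is nonnegative, so Fatou's lemma also gives $\int_0^1e_\lambda(\eta_\omega)\,d\omega\le v$. Hence $\inf_\eta e_\lambda(\eta)\le V_\lambda$.

**Achievability.** Let $0\le v<V_\lambda(\mu)$. We construct a weight family that satisfies (4) for every $\eta\in\mathcal A(\mu)$.

Let $\mathcal I\subset(0,1)$ be a compact interval containing the support of $\mu$, and fix $\theta\in\mathcal I$. Let $\Gamma$ be the set of laws on $\mathcal I^2$ with second marginal $\mu$. This set is convex and weakly compact. For a strictly positive Lipschitz function $w$ on $\mathcal I$, the functional
$$\Phi(\gamma,w)=\int w(x)[\ell_\theta(x,y)-v]\,d\gamma(x,y)$$
is affine and continuous in $\gamma$.

For each $\gamma\in\Gamma$, the function $f(X)=\mathbb E_\gamma[\ell_\theta(X,Y)-v\mid X]$ is bounded. Since $v<V_\lambda$, it is positive with positive probability. Approximate the indicator of $\{f>0\}$, in $L^1$ of the law of $X$, by strictly positive Lipschitz functions. This gives a $w$ with $\Phi(\gamma,w)>0$.

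By compactness, finitely many such functions $w_1,\dots,w_m$ satisfy $\max_i\Phi(\gamma,w_i)>0$ for every $\gamma$. The vectors $(\Phi(\gamma,w_i))_{i\le m}$ form a compact convex set disjoint from $(-\infty,0]^m$. Strict separation gives coefficients $c_i\ge0$, not all zero, such that $w=\sum_ic_iw_i$ has $\Phi(\gamma,w)>0$ for all $\gamma\in\Gamma$. Rescale it so that $w\ge1$.

Take $\gamma$ to be the law of $(x(Y),Y)$, where $x(y)$ is the smallest minimizer of $w(x)[\ell_\theta(x,y)-v]$ over $\mathcal I$. We obtain
$$\mathbb E\min_{x\in\mathcal I}w(x)[\ell_\theta(x,Y)-v]>0.\tag{14}$$
For fixed $w$, the left side is continuous in $\theta$. A finite cover of $\mathcal I$ therefore provides weights $w_\theta$, drawn from a finite list, for which (14) has a positive lower bound uniform in $\theta\in\mathcal I$.

For general $x$ and $\theta$, let $\bar x$ and $\bar\theta$ be their nearest points in $\mathcal I$, and set $w_{j,\theta}(x)=w_{\bar\theta}(\bar x)$. This is a weight family. Projecting both arguments onto $\mathcal I$ cannot increase $\mathrm{kl}$. So, for $y\in\mathcal I$,
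$$\psi_{j,\theta}(y)\ge\min_{x\in\mathcal I}w_{\bar\theta}(x)[\ell_{\bar\theta}(x,y)-v].$$
The right side is Lipschitz in $y$, uniformly in $\theta$. Since $\eta_j\to\eta$ in $L^1$, condition (4) follows from (14). Proposition 4.1 gives $e_\lambda(\eta)\ge v$. ∎

### B.3 Proof of Corollary 5.2

**Part 1.** The choices $X=Y$ and $X\equiv\theta$ in (7) give the two upper bounds.

Let $0<c<I^*$. By continuity, there are $y_-<y_+$ and $\varepsilon,q>0$ such that $\min_\theta\max_\pm\mathrm{kl}(y_\pm,\theta)>c$ and
$$P(Y\le y_--\varepsilon)\ge q,\qquad P(Y\ge y_++\varepsilon)\ge q.$$
Suppose $V_\lambda<\lambda c$. Then some $\theta$ and $X$ satisfy $\mathrm{kl}(X,\theta)\le c$ almost surely and $\mathbb E\,\mathrm{kl}(X,Y)\le\lambda c$. The interval $\{x:\mathrm{kl}(x,\theta)\le c\}$ cannot contain both $y_-$ and $y_+$. So either $X>y_-$ almost surely or $X<y_+$ almost surely. By (1), $\lambda c\ge2q\varepsilon^2$, which fails for small $\lambda$.

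**Part 2.** Let $q=\mu(\{y_1\})$. For fixed $\theta$, the function
$$\phi(u)=\min_x\big[(1-u)\ell_\theta(x,y_0)+u\,\ell_\theta(x,y_1)\big]$$
is concave. For any coupling, $U=P(Y=y_1\mid X)$ has mean $q$, and the expression in braces in (7) is at least $\phi(U)$.

Both $\{U\le q\}$ and $\{U\ge q\}$ have positive probability. On the first event, $\phi(U)\ge\min\{\phi(0),\phi(q)\}$. On the second, $\phi(U)\ge\min\{\phi(q),\phi(1)\}$. The essential supremum is therefore at least
$$\min\big\{\phi(q),\ \max\{\phi(0),\phi(1)\}\big\}.$$
This bound is attained either by a constant $X$ or by $X=x(Y)$, where $x(y)$ minimizes $\ell_\theta(\cdot,y)$. Minimizing over $\theta$ turns the two terms into $G$ and $R_\lambda$.

Finally, Lemma B.1(a,b) with $x_t=x(\eta(S_t))$ gives $e_\lambda(\eta)\le R_\lambda$ for each individual $\eta$ and every procedure. ∎

## C Proof of Theorem 5.3

Fix $\eta$, a point $y_0$ in the support of its profile, and a small $\varepsilon>0$. The set $A=\{s:|\eta(s)-y_0|\le\varepsilon\}$ has positive mass. Split it into two sets $A_+$ and $A_-$ of equal mass. Choose $\theta\in(y_0-\varepsilon,y_0+\varepsilon)$ so that
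$$\mathrm{kl}(y_0-\varepsilon,\theta)=\mathrm{kl}(y_0+\varepsilon,\theta)=:c_\varepsilon .$$
Let $\xi$ equal $y_0\pm\varepsilon$ on $A_\pm$ and $\theta$ elsewhere. Then $I^*(\xi)=c_\varepsilon$.

Take $\tilde P=P_\xi$, and let $N_A$ count the queries in $A$. The hypothesis, the bound $W_n\le1$ and Lemma B.1(a) give
$$c_\varepsilon n-o(n)\le\tilde{\mathbb E}\log(1/W_n)\le c_\varepsilon\,\tilde{\mathbb E}N_A+O(\log n).$$
Hence $\tilde{\mathbb E}N_A=n-o(n)$. Each query outside $A$ contributes a bounded amount to (13), so Lemma B.1(b) yields
$$\limsup_n-\frac1n\log\mathbb E_\eta W_n^\lambda\le\lambda c_\varepsilon+\max_{x,y\in[y_0-\varepsilon,\,y_0+\varepsilon]}\mathrm{kl}(x,y).$$
The right side tends to zero with $\varepsilon$, which proves the first claim. The second follows from $\mathbb E_\eta W_n^\lambda\le e^{-\lambda rn}+P_\eta(W_n>e^{-rn})$. ∎

## D Proof of Theorem 5.5

Put $\tau=\sqrt a/(\sqrt a+\sqrt{b/\pi})$.

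**Upper bound.** For $0\le T\le\Delta$, the function $g_+(z)=((z_+)^2-T^2)_+$ is convex and nondecreasing. For $\eta\in\mathcal B(\pi,\Delta)$ and any $\theta$, the two tail events give
$$\mathbb E\big[((Y-\theta)^2-T^2)_+\big]\ge\frac\pi2\big[g_+(y_0+\Delta-\theta)+g_+(\theta-y_0+\Delta)\big]\ge\pi g_+(\Delta).$$
Therefore
$$h_T(\eta)\ge2\pi(\Delta^2-T^2).\tag{15}$$
By Proposition 4.2 with $r=a/N$, the value
$$N=\frac a{2T^2}+\frac b{2\pi(\Delta^2-T^2)}$$
is sufficient for each $T\in(0,\Delta)$. At $T^2=\tau\Delta^2$ it equals $N_0$.

**Lower bound.** We hide the informative features among decoys that are mildly informative. Let $u=\tau\Delta$, so that
$$2u^2N_0=a,\qquad2\pi(\Delta-u)^2N_0=b.$$
Let $\sigma$ be a uniform sign and let $X=\frac12+\sigma u$. Independently of $\sigma$, set $Y=\frac12+\sigma\Delta$ with probability $\pi$, and $Y=X$ otherwise. Every posterior with this profile lies in $\mathcal B(\pi,\Delta)$.

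Suppose $N<(1-4\Delta^2)N_0$. By (1),
$$\mathrm{kl}(X,\tfrac12)\le\frac{2u^2}{1-4\Delta^2}<\frac aN,\qquad\mathbb E[\mathrm{kl}(X,Y)\mid X]\le\frac{2\pi(\Delta-u)^2}{1-4\Delta^2}<\frac bN.$$
Apply Lemma B.2 and take $x_t=\xi(S_t)$. By the first bound, Lemma B.1(c) applies with $\theta=\frac12$ to any tests of level $e^{-an/N}$. Integrate its conclusion over $\omega$. Equation (13), the second bound and Fatou's lemma give $\int_0^1e(\eta_\omega)\,d\omega<b/N$. So $N$ is not sufficient. ∎

**The comparisons in Section 5.3.** For random labeling, take two disjoint sets of mass $\pi/2$. On these sets let $\eta=\frac12\pm\Delta$ and $\xi=\frac12\pm u$, where now $u=\Delta\sqrt a/(\sqrt a+\sqrt b)$. Let both equal $\frac12$ elsewhere. The expected divergences per label, from $\xi$ to $\frac12$ and from $\xi$ to $\eta$, are at most
$$\frac{2\pi u^2}{1-4\Delta^2}\qquad\text{and}\qquad\frac{2\pi(\Delta-u)^2}{1-4\Delta^2}.$$
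The law of large numbers and Lemma B.1(c) give the stated lower bound.

For $w\equiv1$, inequality (15) at $T=0$ gives $\operatorname{Var}(Y)\ge\pi\Delta^2$. The stated upper bound follows from (5) and (2) with $\lambda=\sqrt{b/a}$.

If the tail sets are known, replace $p$ by the equal mixture of its conditional laws on these sets. Then apply the upper bound with $\pi=1$.

## E Proof of Theorem 5.7

**A factor of two suffices.** If $2N_0(r,b;\pi,\Delta)\le1$, then $\sqrt r<\Delta$ and
$$b\le\pi(\Delta-\sqrt r)^2\le\pi(\Delta^2-r).$$
With $T=\sqrt r$, Proposition 4.2 and (15) give $e(\eta)\ge h_T(\eta)/2\ge\pi(\Delta^2-r)\ge b$.

**No smaller factor suffices.** Suppose a sequence of tests is $\kappa$-competitive. Increasing $\kappa$ weakens the requirement, so we may assume $1<\kappa<2$. Fix $\kappa'\in(\kappa,2)$ and $\varphi\in(\frac12,1/\kappa')$. Fix also a set $A$ of mass $1-\kappa/2$, and let $N_A$ count the queries in $A$.

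*A weak signal on $A$ must be detected.* Put $u=\sqrt{\kappa'r/2}$, which is below $r^{1/4}$ for small $r$. Let $\xi=\frac12\pm u$ on the two halves of $A$, and $\xi=\frac12$ elsewhere. As $b\downarrow0$,
$$\kappa N_0(r,b;p(A),u)\to\kappa/\kappa'<1.$$
Hence $e(\xi)>0$, and $P_\xi(\text{reject})\to1$.

*Detecting it uses more than half the budget.* Let $m=\lfloor\varphi n\rfloor$. Define $\tilde P$ by drawing the first $m$ labels queried in $A$ according to $\xi$, and all other labels as fair coins. For small $r$, inequality (1) gives
$$\sum_t\mathrm{kl}(x_t,\tfrac12)\le r'n,\qquad r'=\frac{\varphi\kappa'r}{1-2\kappa'r}<r.$$
By Lemma B.1(c), $\tilde P(\text{reject})\to0$. The laws $\tilde P$ and $P_\xi$ agree on every event contained in $\{N_A\le m\}$. Therefore
$$\tilde P(N_A\le m)\le\tilde P(\text{reject})+P_\xi(\text{retain})\to0.$$
Under $\tilde P$, the expected number of queries outside $A$ is thus at most $(1-\varphi)n+o(n)$.

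*Too few labels remain for a stronger signal elsewhere.* Put $\Delta=r^{1/4}$. Let $\eta=\frac12$ on $A$, and $\eta=\frac12\pm\Delta$ on the two halves of its complement. Lemma B.1(c), (13) and (1) give
$$e(\eta)\le r+(1-\varphi)\frac{2\Delta^2}{1-4\Delta^2}=\big(2(1-\varphi)+o(1)\big)\sqrt r\qquad(r\to0).$$
On the other hand, $\eta\in\mathcal B(\kappa/2,\Delta)$, and $b=(\Delta-\sqrt{\kappa r/2})^2$ satisfies $\kappa N_0(r,b;\kappa/2,\Delta)=1$. Competitiveness requires $e(\eta)\ge b=(1-o(1))\sqrt r$.

Since $2(1-\varphi)<1$, the two bounds contradict each other once $r$ is below a threshold that depends only on $\kappa$. ∎
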